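# Proximity Gaps for Reed–Solomon Codes without Hensel Lifting

Claude

*Autonomous unpublished manuscript*

## Abstract

Two words $u_0,u_1$ have *correlated agreement* with a code if both coincide with codewords on one large set of coordinates. Ben-Sasson, Carmon, Ishai, Kopparty and Saraf proved that, for Reed–Solomon codes and distances below the Johnson bound, this must happen once enough of the words $u_0+zu_1$ are close to the code. Proximity gaps for affine spaces follow from it.

We give a short, self-contained proof of their theorem, with its original error bounds, for every finite field and evaluation domain.

Earlier proofs lift roots of the Guruswami–Sudan polynomial to power series, bound the degrees of the lifted coefficients, and treat inseparable factors separately. We replace these steps by one linear system. It shows that almost all decodings belonging to one irreducible factor have the same agreement set, and two such decodings prove the theorem. No derivatives, power series or algebraic extensions are used, and the characteristic plays no role. Up to the unique decoding radius, a short induction with determinants gives the error $n/q$.

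## 1 Introduction

A verifier who must check that several words are close to a linear code can save queries by testing one random linear combination of them. The test goes back to Rothblum, Vadhan and Wigderson [RVW13], and it underlies proof systems such as Ligero [AHIV17] and FRI [BBHR18]. To prove it sound, one must show that combining words rarely hides their distance from the code.

For general linear codes this was shown over increasing ranges of distances in [AHIV17, BKS18, BGKS20]. For Reed–Solomon (RS) codes, Ben-Sasson, Carmon, Ishai, Kopparty and Saraf [BCIKS20] reached the Johnson bound, using Hensel lifting over algebraic function fields. We prove their theorem using linear algebra, unique factorization and one resultant.

### 1.1 Correlated agreement

Let $\mathcal D\subseteq\mathbb F_q$ have size $n$. The code $V=\mathrm{RS}[\mathbb F_q,\mathcal D,k]$ consists of the evaluations on $\mathcal D$ of the polynomials of degree at most $k$. Its dimension is $\kappa=k+1$ and its rate is $\rho=\kappa/n$. We write $\Delta$ for relative Hamming distance, and call $u$ *$\delta$-close* if $\Delta(u,V)\le\delta$.

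**Theorem 1.1 (Main Theorem; [BCIKS20, Theorem 1.4]).** *Let $\delta\in(0,1-\sqrt\rho)$ and $\eta=1-\sqrt\rho-\delta$, and put*

$$
\epsilon=\begin{cases}\dfrac nq&\text{if }\delta\le\dfrac{1-\rho}2,\\[2ex]
\dfrac{(k+1)^2}{\big(2\min(\eta,\sqrt\rho/20)\big)^7\,q}&\text{otherwise.}\end{cases}
$$

*Suppose that $u_0,u_1:\mathcal D\to\mathbb F_q$ satisfy $\Pr_{z\in\mathbb F_q}[\Delta(u_0+zu_1,V)\le\delta]>\epsilon$. Then there are $v_0,v_1\in V$ and a set $\mathcal D'\subseteq\mathcal D$ of size at least $(1-\delta)n$ on which $u_0=v_0$ and $u_1=v_1$.*

The proof gives a smaller error in the second range (Theorem 4.1). Section 5 derives the versions for curves and affine spaces, including the proximity gap, and a bound linear in $n$.

### 1.2 Earlier proofs

For fixed $\rho$ and $\eta$, Theorem 1.1 allows $O(n^2)$ exceptional values of $z$. Ben-Sasson, Carmon, Haböck, Kopparty and Saraf [BCHKS25] reduced this to $O(n)$. Haböck [Hab25] extended the original analysis to mutual correlated agreement. Dao, Kominers and Thaler [DKT26] obtained $O_\rho(n/\eta^3)$ by counting agreement incidences. Their argument is described and adapted in [CWYZ26, LXYZ26], on which our account of it relies. In large characteristic, Jeronimo [Jer26], building on [BCPZZ26], passed the Johnson bound by studying the solution varieties of differential equations; see [HKS26] for an exposition.

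The proofs known to us that reach the Johnson bound over all fields interpolate a polynomial $Q(X,Y,Z)$, factor it, and then take five steps:

1. Rewrite inseparable factors as separable polynomials in a power $Y^{p^f}$.
2. Choose an expansion point, and discard those $z$ at which the relevant root is not simple.
3. Lift the root to a power series, and bound the numerators and denominators of its coefficients by induction.
4. Count zeros, using a resultant or Bézout's theorem.
5. Find $k+1$ coordinates of frequent agreement, and deduce that the decodings depend linearly on $z$.

We keep the interpolation, which is that of Guruswami and Sudan [GS99] with the small $Z$-degree introduced in [BCHKS25]. We also keep the factorization, from [BCIKS20], and one resultant. Steps 1–3 are replaced by a second use of the lemma that produced $Q$. Step 5 is not needed for Theorem 1.1.

Our key statement, Lemma 4.5, says that within one factor each coordinate is an agreement either almost always or almost never. A dichotomy of this kind is obtained from root lifting in [LXYZ26, Theorem 4.8]. What is new here, to our knowledge, is its direct proof.

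In the unique decoding range, [BCIKS20] and [BCHKS25] use the Polishchuk–Spielman lemma [PS94]. Li, Xing, Yuan and Zhu [LXYZ26] avoid that lemma, with an error bound that becomes $2n/q$ at the full radius. Our argument also avoids it, and gives $n/q$ throughout the range.

Our contribution is the proof. We do not improve the best known radius or error.

**Organization of the paper.** Section 2 fixes notation and explains the ideas. Sections 3 and 4 prove the two ranges of Theorem 1.1. Section 5 contains the extensions.

## 2 Proof overview

Write $w(x,Z)=u_0(x)+Zu_1(x)$, and let $S$ be the set of $z\in\mathbb F_q$ for which $u_0+zu_1$ is $\delta$-close. For each $z\in S$, fix a polynomial $P_z$ of degree at most $k$ whose *agreement set*

$$A_z=\{x\in\mathcal D:P_z(x)=w(x,z)\}$$

has size at least $(1-\delta)n$. Both parts of the proof end with the following standard fact.

**Observation 2.1.** *Let $z,z'\in S$ be distinct. On $A_z\cap A_{z'}$, the words $u_1$ and $u_0$ agree with the codewords $v_1=(P_z-P_{z'})/(z-z')$ and $v_0=P_z-zv_1$ respectively.*

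It therefore suffices to find two agreement sets with at least $(1-\delta)n$ points in common.

### Up to the unique decoding radius

Suppose that each decoding has at most $e$ errors. For each $x$, a determinant of degree at most $e$ in $z$ detects whether fewer than $e$ errors lie outside $x$. Counting roots shows that one of these $n$ determinants vanishes identically. We delete that coordinate and use induction on $e$.

### Up to the Johnson radius

Interpolation and factoring give an irreducible $R(X,Y,Z)$, of small degree in $Y$ and $Z$, with $R(X,P_z(X),z)=0$ for many $z$. Let $d=\deg_YR$. Fix a coordinate, and shift the variables so that agreement there means $P_z(0)=0$. Let $r$ be the order of vanishing of $R$ along $X=Y=0$.

If $r\ge d$, then $R(0,Y,Z)=c(Z)Y^d$, so agreement holds unless $c(z)=0$.

If $r<d$, we look for a nonzero $G$ of $Y$-degree less than $d$ that equals a multiple of $R$ up to terms of some high order $M$. This imposes about $rM$ conditions. Meanwhile about $dM$ monomials are available that keep the degree of $G(X,P_z(X),z)$ below $M$. So $G$ exists once $M$ is large enough. Whenever $P_z(0)=0$, the polynomial $G(X,P_z(X),z)$ is divisible by $X^M$ and is therefore zero. But $R$ and $G$ are coprime, so this happens for few $z$.

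After discarding a few values of $z$ for each coordinate, all remaining agreement sets are equal.

### Relationship with Runge's method

The case $r<d$ follows the pattern of Runge's method for Diophantine equations [Run87]. There one builds an auxiliary function that is small along some, but not all, branches of a curve. At integer points near those branches its value is an integer too small to be nonzero. Here its value is a polynomial with more zeros than its degree allows. We treat the multiplier of $R$ as the unknown, so we never have to construct the branches.

## 3 Correlated Agreement on a Line — Up to the Unique Decoding Radius

**Theorem 3.1.** *Let $e\ge0$ be an integer with $2e+k<n$, and let $T\subseteq\mathbb F_q$ have more than $n$ elements. For each $z\in T$, let $P_z$ be a polynomial of degree at most $k$ whose error set $E_z=\{x\in\mathcal D:P_z(x)\ne w(x,z)\}$ has size at most $e$. Then $\big|\bigcup_{z\in T}E_z\big|\le e$.*

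For $\delta\le(1-\rho)/2$, Theorem 1.1 follows by taking $T=S$ and $e=\lfloor\delta n\rfloor$, and applying Observation 2.1 to any two elements of $S$.

The determinants below are the syndrome determinants of the Peterson–Gorenstein–Zierler decoder [Pet60, GZ61], for the code punctured at $x$.

*Proof of Theorem 3.1.* We use induction on $e$, for all domains at once. The case $e=0$ is trivial, so let $e\ge1$.

For $y\in\mathcal D$ put $c_y=\prod_{y'\in\mathcal D\setminus\{y\}}(y-y')^{-1}$. The coefficient of $X^{n-1}$ in Lagrange's interpolation formula gives

$$\sum_{y\in\mathcal D}c_yf(y)=0\qquad\text{whenever }\deg f\le n-2.\tag{3.1}$$

For $x\in\mathcal D$, define a polynomial of degree at most $e$ by

$$H_x(Z)=\det\Big(\sum_{y\in\mathcal D}c_y\,(y-x)\,y^{i+j}\,w(y,Z)\Big)_{0\le i,j<e}.$$

Let $z\in T$. The polynomial $(X-x)X^{i+j}P_z(X)$ has degree at most $2e-1+k\le n-2$. By (3.1), we may replace $w(y,z)$ by $w(y,z)-P_z(y)$ when computing $H_x(z)$. The matrix entries then become $\sum_{y\in E_z\setminus\{x\}}\lambda_yy^{i+j}$, with every $\lambda_y\neq0$.

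If this sum has fewer than $e$ terms, the matrix has rank less than $e$. If it has exactly $e$ terms, the determinant is $\prod_y\lambda_y$ times the square of a nonzero Vandermonde determinant. Hence

$$H_x(z)=0\iff|E_z\setminus\{x\}|\le e-1.\tag{3.2}$$

So each $z\in T$ is a root of $H_x$ for at least $e$ values of $x$: for all $x\in E_z$ if $|E_z|=e$, and for all $x\in\mathcal D$ otherwise. By averaging, some $H_x$ has at least $e|T|/n>e$ roots, and is therefore zero.

For this $x$, (3.2) gives $|E_z\setminus\{x\}|\le e-1$ for every $z\in T$. Since $2(e-1)+k<n-1$, the induction hypothesis applies on $\mathcal D\setminus\{x\}$. It shows that $\bigcup_zE_z$ has at most $e-1$ points other than $x$. ∎

## 4 Correlated Agreement on a Line — Up to the Johnson Radius

We prove the following statement, in the notation of Section 2.

**Theorem 4.1.** *Let $m\ge2$ be an integer and let $0\le\delta\le1-(1+\frac1m)\sqrt\rho$. If*

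$$|S|>\frac{5(m+1)^5}{4\rho}\,n^2,\tag{4.1}$$

*then $A_z=A_{z'}$ for two distinct $z,z'\in S$.*

*Proof of Theorem 1.1 for $\delta>(1-\rho)/2$, from Theorem 4.1.* Put $s=\sqrt\rho/\min(\eta,\sqrt\rho/20)\ge20$ and $m=\lceil s\rceil$. Then $\sqrt\rho/m\le\eta$, so $\delta$ is in the required range. Also $m+1\le1.1s$ and $\frac54(1.1)^5<3<\frac{400}{128}$. Therefore

$$|S|>\epsilon q=\frac{s^7n^2}{128\rho^{3/2}}\ge\frac{400}{128}\cdot\frac{s^5n^2}{\rho}>\frac{5(m+1)^5}{4\rho}\,n^2.$$

Now apply Theorem 4.1 and Observation 2.1. ∎

### 4.1 Two standard lemmas

The first is the polynomial version of Siegel's lemma.

**Lemma 4.2.** *Consider $a$ homogeneous linear equations in $b>a$ unknowns, with coefficients in $\mathbb F_q[Z]$ of degree at most $h$. They have a nonzero solution in $\mathbb F_q[Z]^b$ whose entries have degree at most $ah/(b-a)$.*

*Proof.* Look for entries of degree at most $t=\lfloor ah/(b-a)\rfloor$. Over $\mathbb F_q$ there are $b(t+1)$ unknowns and at most $a(t+1+h)$ equations. The first number is larger, since $(b-a)(t+1)>ah$. ∎

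**Lemma 4.3.** *Let $R,G\in\mathbb F_q[X,Y,Z]$, where $R$ is irreducible, $G\ne0$, and $\deg_YG<\deg_YR=d$. There are at most $d(\deg_ZR+\deg_ZG)$ values $z\in\mathbb F_q$ for which some $P\in\mathbb F_q[X]$ satisfies $R(X,P,z)=G(X,P,z)=0$.*

*Proof.* By Gauss's lemma, $R$ is irreducible in $\mathbb F_q(X,Z)[Y]$, so it is coprime to $G$ there. Hence the resultant $\operatorname{Res}_Y(R,G)\in\mathbb F_q[X,Z]$ is nonzero. The Sylvester determinant bounds its $Z$-degree by $d(\deg_ZR+\deg_ZG)$. It lies in the ideal generated by $R$ and $G$, so it is divisible by $Z-z$ for each $z$ in question. ∎

### 4.2 Proof of Theorem 4.1

We view $F\in\mathbb F_q[X,Y,Z]$ as a combination of monomials $X^iY^j$ with coefficients in $\mathbb F_q[Z]$. The *order* of $F$ is the least $i+j$ that occurs, and is infinite if $F=0$. We write $\deg_{Y,Z}F$ for the total degree in $Y$ and $Z$. Both quantities are additive under products.

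For $x\in\mathcal D$, define the shifts

$$F^{x}=F\big(X+x,\;Y+w(x,Z),\;Z\big),\qquad P_z^{x}=P_z(X+x)-w(x,z).$$

The map $F\mapsto F^x$ is a ring automorphism preserving $\deg_Y$ and $\deg_{Y,Z}$. We have

$$F^x(X,P_z^x,z)=F(X+x,P_z(X+x),z),\qquad x\in A_z\iff P_z^x(0)=0.\tag{4.2}$$

Put $L=(m+1)/\sqrt\rho$. Then $L\ge3$ and $\kappa L^2=(m+1)^2n$.

#### 4.2.1 Step 1: One equation for all the decodings

**Claim 4.4.** *There is a nonzero $Q\in\mathbb F_q[X,Y,Z]$ with $\deg_YQ\le L$ and $\deg_{Y,Z}Q\le(m+1)L$ such that $Q(X,P_z,z)=0$ for all $z\in S$.*

*Proof.* Let $Q$ be an unknown combination of the monomials $X^iY^j$ with $i+\kappa j<\kappa L$. The unit squares with these lower left corners $(i,j)$ cover the triangle that the same inequality cuts from the positive quadrant. So the number of unknowns is

$$b\ge\kappa L^2/2=(m+1)^2n/2.$$

Require that $Q^x$ have order at least $m$ for every $x\in\mathcal D$. This gives $a=m(m+1)n/2$ linear equations, with coefficients of degree at most $L$ in $Z$. Since $a/(b-a)\le m$, Lemma 4.2 gives a nonzero solution with $\deg_ZQ\le mL$. The degree bounds follow.

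Let $z\in S$. By (4.2), $Q(X,P_z,z)$ has a zero of multiplicity at least $m$ at each point of $A_z$. Its degree is less than $\kappa L=(m+1)\sqrt\rho\,n\le m|A_z|$, so it is zero. ∎

#### 4.2.2 Step 2: Each coordinate agrees almost always or almost never

For an irreducible $R\in\mathbb F_q[X,Y,Z]$, put

$$S_R=\{z\in S:R(X,P_z,z)=0\}.$$

Note that $S_R$ is empty if $R\in\mathbb F_q[X]$.

**Lemma 4.5.** *Let $R$ be irreducible, with $d=\deg_YR$ and $h=\deg_{Y,Z}R$. For each $x\in\mathcal D$, at least one of the following holds:*

1. *$x\notin A_z$ for at most $h$ values $z\in S_R$;*
2. *$x\in A_z$ for at most $(\kappa d^3+d)h$ values $z\in S_R$.*

*Proof.* We may assume that $R\notin\mathbb F_q[X]$. Replace $R$ and $P_z$ by $R^x$ and $P_z^x$. By (4.2), we still have $R(X,P_z,z)=0$ for $z\in S_R$, and $x\in A_z$ now means $P_z(0)=0$. Let $r$ be the order of $R$.

**Case $r\ge d$.** Here $R(0,Y,Z)=c(Z)Y^d$ with $\deg c\le h$. We have $c\ne0$, since $X$ does not divide the irreducible polynomial $R\notin\mathbb F_q[X]$. Each $z\in S_R$ satisfies $c(z)P_z(0)^d=0$. So $P_z(0)\neq0$ forces $c(z)=0$, and item 1 holds.

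**Case $r<d$.** Put $M=\kappa d^2$. Call a monomial $X^iY^j$ *low* if $i+j<M$. There are $N=M(M+1)/2$ low monomials. Call a monomial *allowed* if $j<d$ and $i+\kappa j<M$. Allowed monomials are low, and their number is

$$\sum_{j=0}^{d-1}(M-\kappa j)\ \ge\ dM-M/2.$$

Let $B$ be an unknown combination of the monomials with $i+j<M-r$. This omits $r$ degrees from the low monomials, each containing at most $M$ monomials. So the number of unknowns is

$$b\ \ge\ N-rM\ \ge\ N-dM+M.$$

Require that every low monomial that is not allowed have coefficient zero in $BR$. The number of equations is

$$a\ \le\ N-dM+M/2,$$

so $b-a\ge M/2$. Also $a\le N-M=M(M-1)/2$, because $1,X,\dots,X^{M-1}$ are allowed. The equations have coefficients of degree at most $h$. Lemma 4.2 gives a solution $B\ne0$ with $\deg_ZB\le(M-1)h$.

Let $G$ be the part of $BR$ supported on low monomials. It is nonzero, because $BR$ has order less than $(M-r)+r=M$. It contains only allowed monomials, so $\deg_YG<d$. Also $\deg_ZG\le Mh$.

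Now let $z\in S_R$ satisfy $P_z(0)=0$, and substitute $Y=P_z(X)$ and $Z=z$. The product $BR$ becomes zero. The difference $BR-G$ has order at least $M$, so it becomes a multiple of $X^M$. Hence $X^M$ divides $G(X,P_z,z)$. But each allowed monomial becomes a polynomial of degree at most $i+kj<M$. Therefore $G(X,P_z,z)=0$.

By Lemma 4.3, there are at most $d(h+Mh)=(\kappa d^3+d)h$ such $z$. This is item 2. ∎

#### 4.2.3 Step 3: Two equal agreement sets

Put $\beta=\frac54\kappa L^3$. Since $L+1\le L^3/4$, both bounds in Lemma 4.5 are at most $(\beta-1)h$ when $d\le L$. Hypothesis (4.1) says exactly that

$$|S|>n\beta\,(m+1)L.$$

As $R$ ranges over the distinct irreducible factors of $Q$, the sets $S_R$ cover $S$, and the degrees $\deg_{Y,Z}R$ sum to at most $(m+1)L$. So some factor satisfies $|S_R|>n\beta h$, where $h=\deg_{Y,Z}R$. Here $h\ge1$, because $S_R$ is nonempty.

For each $x\in\mathcal D$, choose an item of Lemma 4.5 that holds, and delete from $S_R$ the at most $(\beta-1)h$ values that it counts. More than $nh\ge1$ values remain. Each $x$ lies either in all of their agreement sets or in none, so these sets are equal. This proves Theorem 4.1, and with it Theorem 1.1. ∎

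## 5 Correlated Agreement in Further Settings

### 5.1 Parameterized curves

**Theorem 5.1 ([BCIKS20, Theorem 1.5]).** *Let $\delta,\epsilon$ be as in Theorem 1.1, and let $l\ge1$. If $\sum_{i=0}^lz^iu_i$ is $\delta$-close for more than $l\epsilon q$ values of $z$, then $u_0,\dots,u_l$ agree with codewords on a common set of size at least $(1-\delta)n$.*

*Proof.* Put $w(x,Z)=\sum_iu_i(x)Z^i$. By Lagrange interpolation in $Z$, all the $u_i$ agree with codewords on the intersection of any $l+1$ sets $A_z$ with distinct $z$. This replaces Observation 2.1.

In Section 3, the polynomials $H_x$ now have degree at most $le$. When $|T|>ln$, one of them has more than $le$ roots, and the induction is unchanged.

In Section 4, let $\deg_{Y,Z}$ give weight $l$ to $Y$ and weight $1$ to $Z$. This degree is additive, is preserved by the shifts, and bounds $\deg_Z$. So Lemma 4.5 holds with the same proof. The equations in Claim 4.4 have coefficients of degree at most $lL$, which gives $\deg_{Y,Z}Q\le l(m+1)L$. The lower bound on $|S|$ has also been multiplied by $l$, so Step 3 again finds a factor with $|S_R|>n\beta h$.

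This factor involves $Y$. Otherwise $Z-z$ would divide $R$ for each $z\in S_R$, giving $|S_R|\le h$. Thus $h\ge l$, and more than $nh\ge l$ values survive the deletions. ∎

### 5.2 Affine spaces and the proximity gap

**Theorem 5.2 (see [BCIKS20, Theorems 1.2 and 1.6]).** *Let $\delta,\epsilon$ be as in Theorem 1.1. Suppose that more than an $\epsilon$ fraction of an affine space $U\subseteq\mathbb F_q^{\mathcal D}$ is $\delta$-close. Then every element of $U$ is $\delta$-close. Moreover, all elements of $U$ agree with codewords on a common set of size at least $(1-\delta)n$.*

The reduction to lines is that of [BCIKS20, Section 6.3]. We include it for completeness.

*Proof.* The hypothesis forces $\epsilon<1$. Let $u\neq0$ lie in $U'=U-U$, and partition $U$ into lines with direction $u$. Theorem 1.1 applies to one of these lines, so $u$ is $\delta$-close.

The linear span of $U$ is either $U'$ or the disjoint union of $U'$ and the sets $zU$ with $z\ne0$. Thus more than an $\epsilon$ fraction of the span is $\delta$-close. Applying the previous paragraph to the span shows that all its elements are $\delta$-close.

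Now take $u^*\in U$ at the largest distance $\delta^*\le\delta$ from $V$. Let $\mathcal D_1,\dots,\mathcal D_t$ be its agreement sets with its nearest codewords. We claim that $t<q$. If $\delta\le(1-\rho)/2$, then $t=1$. Otherwise, run the proof of Claim 4.4 with $w(x,Z)=u^*(x)$, and with $m$ chosen as at the start of Section 4. The equations do not involve $Z$, so we may take $Q\in\mathbb F_q[X,Y]$. Every nearest codeword is a root of $Q$ in $Y$, so $t\le L<\epsilon q<q$.

Theorems 3.1 and 4.1 apply at radius $\delta^*$ with the same thresholds as at $\delta$. So every line in $U$ through $u^*$ has correlated agreement on at least $(1-\delta^*)n$ points, and these points must form one of the sets $\mathcal D_i$. Hence $U$ is covered by the $t<q$ affine subspaces

$$U_i=\{u\in U:u\text{ agrees with a codeword on }\mathcal D_i\}.$$

A proper affine subspace has at most $|U|/q$ elements, so some $U_i$ equals $U$. ∎

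### 5.3 Mutual correlated agreement with a linear bound

Call $z$ *exceptional* if there is a set of at least $(1-\delta)n$ points on which $u_0+zu_1$ agrees with a codeword but at least one of $u_0,u_1$ does not. A bound on the number of such $z$ is called mutual correlated agreement [ACFY24].

Combining Lemma 4.5 with the incidence count of [DKT26, LXYZ26] recovers the known linear dependence on $n$. For fixed rate, the bound below is $O(n/\eta^5)$, which is weaker in $\eta$ than that of [DKT26].

**Theorem 5.3.** *For $m$ and $\delta$ as in Theorem 4.1, the number of exceptional $z$ is at most*

$$\frac{5(m+1)^5}{4\rho(1-\rho-\delta)}\,n.$$

*Proof.* Run Steps 1 and 2 with $S$ the set of exceptional values, and with each $P_z$ a codeword witnessing that $z$ is exceptional. It suffices to prove $|S_R|\le\beta h/(1-\rho-\delta)$ for each factor $R$ with $S_R\neq\emptyset$, and then to sum over the factors. Let $\mathcal D_R$ be the set of coordinates satisfying item 1 of Lemma 4.5.

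Suppose that $|\mathcal D_R|\le k$. Each $A_z$ has at least $(1-\rho-\delta)n$ points outside $\mathcal D_R$. Each such point lies in $A_z$ for at most $\beta h$ values $z\in S_R$. Double counting gives the bound.

Otherwise, let $v_0,v_1\in V$ interpolate $u_0,u_1$ at $k+1$ points of $\mathcal D_R$. For all but $\kappa h$ values $z\in S_R$, these points lie in $A_z$, and so $P_z=v_0+zv_1$. Such a $z$ is exceptional, so $A_z$ contains a point $x$ with $(u_0(x),u_1(x))\ne(v_0(x),v_1(x))$. For each such $x$, the equation $w(x,z)=v_0(x)+zv_1(x)$ has at most one solution $z$. Therefore $|S_R|\le\kappa h+n\le2nh\le\beta h$. ∎

## References

- **[ACFY24]** G. Arnon, A. Chiesa, G. Fenzi, E. Yogev. WHIR: Reed–Solomon proximity testing with super-fast verification. Cryptology ePrint Archive, 2024.
- **[AHIV17]** S. Ames, C. Hazay, Y. Ishai, M. Venkitasubramaniam. Ligero: Lightweight sublinear arguments without a trusted setup. CCS 2017.
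- **[BBHR18]** E. Ben-Sasson, I. Bentov, Y. Horesh, M. Riabzev. Fast Reed–Solomon interactive oracle proofs of proximity. ICALP 2018.
- **[BCHKS25]** E. Ben-Sasson, D. Carmon, U. Haböck, S. Kopparty, S. Saraf. On proximity gaps for Reed–Solomon codes. ECCC TR25-169, 2025.
- **[BCIKS20]** E. Ben-Sasson, D. Carmon, Y. Ishai, S. Kopparty, S. Saraf. Proximity gaps for Reed–Solomon codes. ECCC TR20-083, 2020; J. ACM 70(5), 2023.
- **[BCPZZ26]** J. Brakensiek, Y. Chen, A. Putterman, Z. Zhang, K. Z. Zheng. Algorithmic list decoding of Reed–Solomon codes up to capacity. arXiv:2609.08005.
- **[BGKS20]** E. Ben-Sasson, L. Goldberg, S. Kopparty, S. Saraf. DEEP-FRI: Sampling outside the box improves soundness. ITCS 2020.
- **[BKS18]** E. Ben-Sasson, S. Kopparty, S. Saraf. Worst-case to average case reductions for the distance to a code. CCC 2018.
- **[CWYZ26]** A. Chiesa, G. Weissenberg, E. Yogev, K. Z. Zheng. Affine combiners for Reed–Solomon proximity gaps. arXiv:2611.15128.
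- **[DKT26]** Dao, Kominers, Thaler. Preprint, 2026; cited as described in [CWYZ26] and [LXYZ26].
- **[GS99]** V. Guruswami, M. Sudan. Improved decoding of Reed–Solomon and algebraic-geometry codes. IEEE Trans. Inform. Theory 45, 1999.
- **[GZ61]** D. Gorenstein, N. Zierler. A class of error-correcting codes in $p^m$ symbols. J. SIAM 9, 1961.
- **[Hab25]** U. Haböck. A note on mutual correlated agreement for Reed–Solomon codes. Cryptology ePrint Archive 2025/2110.
- **[HKS26]** P. Harsha, M. Kumar, R. Saptharishi. Reed–Solomon codes at capacity: Algorithmic list-decoding and proximity gaps. arXiv:2610.08610.
- **[Jer26]** F. G. Jeronimo. Algorithmic list decoding at capacity and optimal proximity gaps for Reed–Solomon codes. arXiv:2609.05870.
- **[LXYZ26]** S. Li, C. Xing, C. Yuan, R. Zhu. On proximity gaps for one-point algebraic geometric codes. arXiv:2610.39256.
- **[Pet60]** W. W. Peterson. Encoding and error-correction procedures for the Bose–Chaudhuri codes. IRE Trans. Inform. Theory 6, 1960.
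- **[PS94]** A. Polishchuk, D. Spielman. Nearly-linear size holographic proofs. STOC 1994.
- **[Run87]** C. Runge. Über ganzzahlige Lösungen von Gleichungen zwischen zwei Veränderlichen. J. Reine Angew. Math. 100, 1887.
- **[RVW13]** G. Rothblum, S. Vadhan, A. Wigderson. Interactive proofs of proximity: Delegating computation in sublinear time. STOC 2013.
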